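\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbb{A}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bT}{\overline{\mathcal{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\title{Q-Measure-Learning for Continuous State RL:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
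Q-Measure-Learning estimates action values in a discounted Markov decision process with continuous states by smoothing a signed measure built from one trajectory. Wang, who introduced the algorithm, proved its almost sure sup-norm convergence by an ODE method in a Banach space. We give a short, self-contained proof of this theorem. The estimate is a positively weighted sum of past Bellman targets. If those targets are evaluated at the limiting Q-function, the sum converges by a law of large numbers, which we derive from a variance bound. Comparing the two sums shows that the limit superior of the error is at most the discount factor times itself. The argument uses no differential equation, Poisson equation, or martingale convergence theorem. It also applies to non-monotone stepsizes and needs no continuity of the rewards or dynamics.
\end{abstract}

\section{Introduction}

We consider reinforcement learning (RL) in a discounted Markov decision process with a continuous state space, when the only data are one trajectory of a behavior policy. For this setting, \citet{wang2026qml} proposed \emph{Q-Measure-Learning}. It stores a signed measure $\nu_n$ on the visited state-action pairs and turns it into an action-value estimate $q_n$ by kernel smoothing. The main result of that paper, Theorem~1, states that $q_n$ converges almost surely (a.s.) and uniformly to the fixed point $q^*$ of a smoothed Bellman operator.

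The original proof centers each update at the mean drift of the current iterate. This leaves a martingale term, a Markov term, and a bias. Since the Markov term depends on the iterate, it calls for a new Poisson equation at every step and for a bound on how the solutions vary. The iterates are then compared with an ODE in a space of continuous functions, over successive time windows, using Gr\"onwall's inequality.

These steps can be avoided, because past errors enter $q_n$ only through the scalar Bellman targets $Y_k$. Up to a normalization that tends to one, $q_n=H_n[Y]$, where $H_n$ is a weighted sum with nonnegative weights whose total tends to one. Let $Y_k^*$ be the target that would be computed from $q^*$. It does not involve the iterates, so $H_n[Y^*]\to q^*$ is just a law of large numbers. With discount factor $\gamma$, the quantity $L=\limsup_n\norm{q_n-q^*}$ then satisfies
\[
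L=\limsup_{n}\norm{H_n[Y-Y^*]}\le\limsup_{k}\abs{Y_k-Y_k^*}\le\gamma L.
\]
Since $L$ is finite, it is zero.

Sections~\ref{sec:notation} and~\ref{sec:algorithm} set up the model and the algorithm. Our contributions, all in Section~\ref{sec:convergence}, are the following.
\begin{itemize}[leftmargin=1.5em]
\item We reduce the probabilistic content of the theorem to one weighted law of large numbers (Proposition~\ref{prop:lln}), and prove it from second moments alone.
\item We deduce both conclusions of the theorem (Theorem~\ref{thm:main}) by the pathwise inequality above, under hypotheses weaker than the original ones.
\end{itemize}

\subsection{Related work}

The proof in \citep{wang2026qml} is the only earlier proof of this theorem that we know. A later paper \citep{wang2026stable} gives high-probability error bounds for two related recursions with a function-valued parameter and a Lipschitz kernel. Our argument is asymptotic and gives no rate.

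Comparing a learning algorithm with a copy whose targets are frozen at the fixed point is an idea of \citet{szepesvari1999}. It also appears in the bounds of \citet{wainwright2019}. The closest use of it to ours is by \citet[Theorem~2.1]{kara2023}, who combine it with ergodic averages for finite tables and visit-count stepsizes. The inequality $L\le\gamma L$ is a condensed form of the shrinking-bound arguments for tabular Q-learning \citep{jaakkola1994,tsitsiklis1994}. \citet{chandak2026} gives a recent elementary analysis of finite-dimensional contractive stochastic approximation with martingale noise.

Our law of large numbers follows the classical second-moment approach of \citet{davenport1963} and \citet{lyons1988}. The device of taking cubes in its proof is a discrete version of Tao's proof of a Barb\u{a}lat-type lemma \citep{tao1997}. Lemma~\ref{lemma:toeplitz} is the usual Toeplitz estimate for positive summation methods.

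These ingredients are thus known, and what we add is the observation that they suffice here. A tabular update is a convex combination of the old value and a target. A Q-Measure-Learning update is not, since its two coefficients can sum to more than one at some points. We use instead that the weights accumulated over the whole trajectory sum to one in the limit, uniformly over the state-action space.

\section{Notations and Assumptions}\label{sec:notation}

The state space $\X$ and the action space $\A$ are nonempty compact metric spaces, and $\Z:=\X\times\A$. We write $\norm{\cdot}$ for the sup norm, $C(\Z)$ for the continuous real functions on $\Z$, and $\nu[f]:=\int f\,d\nu$. The total variation norm is $\TV{\nu}:=\sup_{\norm f\le1}\abs{\nu[f]}$. All functions, measures, and kernels are Borel.

Fix a discount factor $\gamma\in(0,1)$, a transition kernel $P$, and a behavior policy $\pi_b$. The state-action pairs $Z_n=(X_n,A_n)$ and the rewards $R_n$ are adapted to a filtration $(\cF_n)$. The law of $Z_0$ is arbitrary. Given $\cF_n$, the law of $Z_{n+1}$ is $P_b(Z_n,\cdot)$, where
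\[
P_b(z,dx'\,da'):=P(dx'|z)\,\pi_b(da'|x').
\]

\begin{assumption}[Bounded reward]\label{assump:reward}
There is a function $r$ with $\norm r\le1$ such that $\abs{R_{n+1}}\le1$ and $E[R_{n+1}|\cF_n]=r(Z_n)$ a.s.\ for every $n\ge0$.
\end{assumption}

\begin{assumption}[Uniform ergodicity]\label{assump:ergodic}
For a probability measure $\mu_b$ and constants $c<\infty$ and $\rho\in(0,1)$, we have $\TV{P_b^n(z,\cdot)-\mu_b}\le c\rho^n$ for all $z\in\Z$ and $n\ge0$.
\end{assumption}

Let $\Pi$ denote truncation to the interval $[-\frac1{1-\gamma},\frac1{1-\gamma}]$. For $q\in C(\Z)$, the greedy value and the clipped Bellman operator are
\[
V[q](x):=\max_{a\in\A}\Pi(q(x,a)),\qquad
\bT[q](z):=r(z)+\gamma\int_\X V[q](x')\,P(dx'|z).
\]
The function $V[q]$ is continuous because $q$ is uniformly continuous. Truncation and maximization are nonexpansive, so
\begin{equation}\label{eqn:V}
\norm{V[q]-V[q']}\le\norm{q-q'}.
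\end{equation}

\subsection{Q-Measure}

Fix a continuous kernel $\kappa:\Z\times\Z\to(0,\infty)$. For a finite signed measure $\nu$ and a bounded function $g$, put
\[
\phi(z,u):=\frac{\kappa(z,u)}{\mu_b[\kappa(z,\cdot)]},\qquad
\Phi[\nu](z):=\nu[\phi(z,\cdot)],\qquad
\cK[g](z):=\mu_b[\phi(z,\cdot)g].
\]
The function $\phi$ is positive and, by compactness, bounded and uniformly continuous. Hence $\Phi[\nu]$ and $\cK[g]$ belong to $C(\Z)$. Also $\cK[1]=1$, so $\norm{\cK[g]}\le\norm g$.

By \eqref{eqn:V}, the smoothed Bellman operator $\cK\circ\bT$ is therefore a $\gamma$-contraction of $C(\Z)$. Let $q^*$ be its unique fixed point. The \emph{Q-measure} is $\nu^*(du):=\bT[q^*](u)\,\mu_b(du)$, so that
\begin{equation}\label{eqn:fixed}
q^*=\cK[\bT[q^*]]=\Phi[\nu^*].
\end{equation}
As in \citep{wang2026qml}, signed measures are compared through $D_{\mu_b}(\nu,\nu'):=\norm{\Phi[\nu]-\Phi[\nu']}$.

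\section{Algorithm and Weight Representation}\label{sec:algorithm}

\subsection{Q-Measure-Learning}

Starting from $\nu_0=0$, the algorithm computes, for $n\ge0$,
\begin{align*}
\mu_n&:=\frac1{n+1}\sum_{k=0}^n\delta_{Z_k},&
q_n(z)&:=\frac{\nu_n[\kappa(z,\cdot)]}{\mu_n[\kappa(z,\cdot)]},\\
Y_{n+1}&:=R_{n+1}+\gamma V[q_n](X_{n+1}),&
\nu_{n+1}&:=(1-\alpha_{n+1})\nu_n+\alpha_{n+1}Y_{n+1}\delta_{Z_n}.
\end{align*}
In \citep{wang2026qml}, the same $\mu_n$ is computed recursively with stepsize $\beta_n=1/(n+1)$.

\begin{assumption}[Stepsizes]\label{assump:step}
The numbers $\alpha_n\ge0$ are deterministic, with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.
\end{assumption}

\begin{remark}\label{rmk:scope}
This setting contains that of \citep[Theorem~1]{wang2026qml}. There, $R_{n+1}=F_{n+1}(Z_n,X_{n+1})$ for i.i.d.\ random functions $F_n$ that are bounded by one and independent of the chain. Take $\cF_n=\sigma(Z_0,\dots,Z_n,F_1,\dots,F_n)$. Independence then gives both the Markov property above and Assumption~\ref{assump:reward}. That paper also assumes continuous rewards and dynamics and monotone stepsizes, none of which we need. (Its stepsize assumption reads ``non-decreasing''; its proof uses non-increasing.) Its Gaussian kernels, for continuous or finite $\A$, are special cases of $\kappa$.
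\end{remark}

\subsection{Weight Representation}

For $1\le k\le n$ and a real sequence $y=(y_k)_{k\ge1}$, define
\[
w_{n,k}:=\alpha_k\prod_{j=k+1}^n(1-\alpha_j),\qquad
H_n[y](z):=\sum_{k=1}^n w_{n,k}\,\phi(z,Z_{k-1})\,y_k .
\]
Unrolling the recursion gives $\nu_n=\sum_{k=1}^n w_{n,k}Y_k\delta_{Z_{k-1}}$, and so
\begin{equation}\label{eqn:rep}
\Phi[\nu_n]=H_n[Y],\qquad q_n=\frac{H_n[Y]}{\Phi[\mu_n]}.
\end{equation}
Since $\alpha_j\le1$ for all large $j$ and $\sum_j\alpha_j=\infty$, the inequality $1-t\le e^{-t}$ shows that
\begin{equation}\label{eqn:forget}
\lim_{n\to\infty}w_{n,k}=0\quad\text{for each fixed }k.
\end{equation}
We write $\one$ for the constant sequence $(1,1,\dots)$.

\section{Convergence}\label{sec:convergence}

We first prove that $H_n$ averages any bounded sequence whose conditional mean is a fixed function of the chain. The remainder of the proof takes place on a single sample path.

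\subsection{A Weighted Law of Large Numbers}

\begin{proposition}\label{prop:lln}
Suppose Assumptions~\ref{assump:ergodic} and~\ref{assump:step} hold. Let $U=(U_k)_{k\ge1}$ be adapted and bounded by a constant, with $E[U_k|\cF_{k-1}]=g(Z_{k-1})$ for a bounded function $g$. Then
\[
\norm{H_n[U]-\cK[g]}\to0\quad\text{a.s.}
\]
\end{proposition}

\begin{proof}
By \eqref{eqn:forget}, setting finitely many initial stepsizes to zero changes $H_n[U]$ by $o(1)$ in norm. We may thus assume that every $\alpha_k$ lies in $[0,1]$. Then $w_{n,k}\ge0$ and $\sum_kw_{n,k}=1-\prod_{j\le n}(1-\alpha_j)\uparrow1$.

Fix $z\in\Z$, let $h:=\phi(z,\cdot)g$, and set
\[
\xi_k:=\phi(z,Z_{k-1})U_k-\mu_b[h],\qquad
S_n:=\sum_{k=1}^nw_{n,k}\xi_k,\qquad
s_n:=\sum_{k=1}^nw_{n,k}^2,
\]
with $S_0=s_0=0$. If the constant $b$ bounds all $\abs{\xi_k}$, then it also bounds all $\abs{S_n}$.

\emph{Second moments.} For $j<k$, the Markov property and Assumption~\ref{assump:ergodic} give
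\[
\abs{E[\xi_k|\cF_j]}=\abs{P_b^{k-1-j}h(Z_j)-\mu_b[h]}\le c\rho^{k-1-j}\norm h.
\]
Hence $\abs{E[\xi_j\xi_k]}\le C\rho^{\abs{j-k}}$ for some constant $C$ and all $j,k$, and
\[
E[S_n^2]\le C\sum_{j,k=1}^n\rho^{\abs{j-k}}\,\frac{w_{n,j}^2+w_{n,k}^2}2\le\frac{2C}{1-\rho}\,s_n.
\]
Moreover, $s_n=(1-\alpha_n)^2s_{n-1}+\alpha_n^2$ implies $\alpha_ns_{n-1}\le s_{n-1}-s_n+\alpha_n^2$. Summing over $n$ gives $\sum_n\alpha_ns_{n-1}\le\sum_n\alpha_n^2<\infty$. The following series therefore has finite expectation, so
\begin{equation}\label{eqn:energy}
\sum_{n\ge1}\alpha_nS_{n-1}^2<\infty\quad\text{a.s.}
\end{equation}

\emph{Pointwise convergence.} The increment $d_n:=S_n-S_{n-1}=\alpha_n(\xi_n-S_{n-1})$ satisfies $\abs{d_n}\le2b\alpha_n$. Thus
\[
\abs{S_n^3-S_{n-1}^3}=\abs{3S_{n-1}^2d_n+(S_n+2S_{n-1})d_n^2}\le6b\,\alpha_nS_{n-1}^2+12b^3\alpha_n^2 .
\]
The right side is a.s.\ summable by \eqref{eqn:energy}. So $S_n^3$ converges a.s., and hence so does $S_n$. The limit is zero by \eqref{eqn:energy} and $\sum_n\alpha_n=\infty$. Consequently,
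\[
H_n[U](z)=S_n+\mu_b[h]\sum_{k=1}^nw_{n,k}\to\mu_b[h]=\cK[g](z)\quad\text{a.s.}
\]

\emph{Uniform convergence.} Almost surely, this holds at all points of a fixed countable dense subset of $\Z$. The functions $H_n[U]$ are equicontinuous, since
\[
\abs{H_n[U](z)-H_n[U](z')}\le\sup_k\abs{U_k}\,\sup_u\abs{\phi(z,u)-\phi(z',u)}.
\]
As $\Z$ is compact and $\cK[g]$ is continuous, the convergence is uniform.
\end{proof}

\subsection{Almost sure convergence}

\begin{theorem}[Convergence of Q-Measure-Learning]\label{thm:main}
If Assumptions~\ref{assump:reward}--\ref{assump:step} hold, then with probability one,
\[
\lim_{n\to\infty}\norm{q_n-q^*}=0\qquad\text{and}\qquad\lim_{n\to\infty}D_{\mu_b}(\nu_n,\nu^*)=0.
\]
\end{theorem}

By Remark~\ref{rmk:scope}, this includes Theorem~1 of \citep{wang2026qml}. The next lemma is where the positivity of the kernel is used. It is deterministic, so the sequence $y$ may depend on the path in any way.

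\begin{lemma}\label{lemma:toeplitz}
On any sample path with $\norm{H_n[\one]-1}\to0$, every bounded real sequence $y$ satisfies
\[
\limsup_{n\to\infty}\norm{H_n[y]}\le\limsup_{k\to\infty}\abs{y_k}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:toeplitz}]
Take $m$ so large that $\alpha_k\le1$ for $k>m$, and let $\ell_m:=\sup_{k>m}\abs{y_k}$. The coefficients $w_{n,k}\phi(z,Z_{k-1})$ with $k>m$ are nonnegative. By \eqref{eqn:forget}, those with $k\le m$ tend to zero uniformly in $z$. Hence $\norm{H_n[y]}\le\ell_m\norm{H_n[\one]}+o(1)=\ell_m+o(1)$ as $n\to\infty$. Now let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the frozen targets $Y_k^*:=R_k+\gamma V[q^*](X_k)$. They are adapted and bounded, with $E[Y_k^*|\cF_{k-1}]=\bT[q^*](Z_{k-1})$. Proposition~\ref{prop:lln} shows that a.s., in sup norm,
\begin{equation}\label{eqn:three}
H_n[Y^*]\to q^*,\qquad H_n[\one]\to1,\qquad\Phi[\mu_n]\to1.
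\end{equation}
For the first limit take $U=Y^*$ and use \eqref{eqn:fixed}. For the second take $U=\one$. For the third take $U=\one$ and the stepsizes $1/k$, for which $w_{n,k}=1/n$ and $H_{n+1}[\one]=\Phi[\mu_n]$.

Fix a path on which \eqref{eqn:three} holds and all rewards are bounded by one. Then $\abs{Y_k}\le\frac1{1-\gamma}$, so $\norm{H_n[Y]}$ is bounded by Lemma~\ref{lemma:toeplitz}. From \eqref{eqn:rep} and $\Phi[\mu_n]\to1$ we obtain $\norm{q_n-H_n[Y]}\to0$. In particular, $L:=\limsup_n\norm{q_n-q^*}$ is finite.

By \eqref{eqn:V}, $\abs{Y_k-Y_k^*}\le\gamma\norm{q_{k-1}-q^*}$. The first limit in \eqref{eqn:three} and Lemma~\ref{lemma:toeplitz} now give
\[
L=\limsup_{n\to\infty}\norm{H_n[Y-Y^*]}\le\limsup_{k\to\infty}\abs{Y_k-Y_k^*}\le\gamma L.
\]
Thus $L=0$. Finally, \eqref{eqn:fixed} and \eqref{eqn:rep} give $D_{\mu_b}(\nu_n,\nu^*)=\norm{H_n[Y]-q^*}\to0$.
\end{proof}

\end{document}
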